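# Exact Stochastic Scheduling over Exponentially Many Scenarios: Expected Polynomial Time for Independent Jobs, Fixed Resource Dimensions and Perturbed Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We solve the two-stage stochastic program for scheduling jobs that share multiple resources to optimality in expected time polynomial in the number of jobs, although the number of scenarios is exponential. We assume that the jobs are independent, that the horizon, the number of resource classes and the largest integer consumption are fixed, and that the start costs carry independent Gaussian perturbations. The probabilities are arbitrary. The running time is quasi-polynomial in the ratio of the penalty costs to the size of the perturbation. The result extends to two-stage programs with complete mixed-integer recourse, a fixed number of rows, independent bounded integer columns and a first stage that admits dynamic programming. The method is a branch-and-bound whose bounds come from moment matching and sharpen with depth. We also show that the problem becomes hard if the perturbation, the independence or the bound on the number of resource classes is removed.

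Keywords: stochastic integer programming, stochastic scheduling, smoothed analysis

## 1 Introduction

We study jobs that must be given start times before their processing times and resource requirements are known. The jobs draw on several classes of resources, and demand in excess of capacity is met by temporary expansion at a price. Surgeries that share staff and equipment are a typical example. Keller and Bayraksan (2010) call this the stochastic multiple resource constrained scheduling problem (SMRCSP) and model it as a time-indexed two-stage stochastic integer program.

The main obstacle is the number of scenarios. If each of $J$ independent jobs has two possible processing times, there are $2^J$. Keller and Bayraksan solve instances with about a thousand scenarios by Benders decomposition. For larger instances they turn to sampling and obtain confidence intervals of a few percent on the optimality gap. This division is common in stochastic programming: exact methods list the scenarios, and problems with too many scenarios are solved approximately (Kleywegt et al., 2001). Two-stage programs with independent data are indeed #P-hard in general (Dyer and Stougie, 2006).

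We show that exact solution does not require listing the scenarios. Suppose that the jobs are independent, and fix the horizon, the number of resource classes and an integer bound $r$ on consumption. Let an adversary choose the instance, including all probabilities. Then add independent Gaussian noise of standard deviation $\sigma$ to the start costs, as in smoothed analysis (Spielman and Teng, 2004). Our algorithm always returns an optimal schedule of the resulting instance, in expected time

$$J^{O(1)}\exp\big(O(\log^{r+2}(2+L/\sigma))\big),$$

where $L$ is the largest penalty that one job can cause for one resource in one period. The proof does not use convexity of the penalty, so it also covers mixed-integer recourse.

Existing guarantees for exact methods concern listed scenarios. Algorithms for block-structured integer programs are polynomial in the number of scenarios when the number of first stage variables is fixed (Cslovjecsek et al., 2024). Branch-and-bound is polynomial on random deterministic packing problems with few constraints (Dey et al., 2023). Dey et al. (2026) bound the branch-and-price tree of a random two-stage packing problem with $n$ first stage variables and $s\le n^8$ scenarios by $n^{O(\sqrt{\ln s})}$. Smoothed polynomial algorithms are known for deterministic problems (Beier and Vöcking, 2006; Röglin and Teng, 2009) and for certain path problems with Gaussian travel times, where two parameters describe a solution (Nikolova et al., 2006).

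For general independent data, the literature offers approximation schemes (Li and Deshpande, 2011; Li and Yuan, 2013). Closest to our setting is De (2018), whose schemes for the chance-constrained knapsack problem with finitely many sizes are quasi-polynomial in the inverse accuracy $1/\varepsilon$. They rest on moment matching for sums of independent discrete variables (Roos, 2002; Daskalakis and Papadimitriou, 2015; Daskalakis et al., 2016; Diakonikolas et al., 2016). The usual route to a smoothed exact algorithm takes $\varepsilon$ below the gap between the two best solutions, which can be of order $\sigma/J$. Here that route gives only time $\exp(\operatorname{polylog}J)$. Better covers cannot repair this, since the distributions in question have no polynomial-size cover at that accuracy (Diakonikolas et al., 2016).

We avoid the need for such a cover. We first fix the $\ell$ most variable choices in the schedule. Six moments of the remaining choices then determine the expected cost to within $O(L/\ell^2)$, however many jobs there are. Meanwhile, an accuracy of $\sigma/\ell$ suffices to discard all but polynomially many ways of fixing those $\ell$ choices. Thus the bounds improve faster than the search requires.

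Several ingredients are borrowed. Separating the most variable items is the critical index idea used by De (2018), and grouping variables by their most likely outcome follows Diakonikolas et al. (2016). Our estimates use the Charlier–Parseval method of Zacharovas and Hwang (2010). Our count of nodes uses a shift of the noise, as in Kalai and Vempala (2005).

Section 2 gives the model. Section 3 presents the exact method and examines its assumptions, and Section 4 develops the bounds that it uses. Section 5 summarizes the findings.

## 2 Problem Formulation

We use the model of Keller and Bayraksan (2010), with the second stage solved in closed form.

**Indices and Sets**

| | |
|---|---|
| $j=1,\dots,J$ | jobs |
| $s,t=1,\dots,T$ | periods |
| $k=1,\dots,K$ | resource classes |
| $\omega$ | scenario |

**Parameters**

| | |
|---|---|
| $c_{js}$ | expected cost when job $j$ starts in period $s$ |
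| $p_j^\omega$ | integer processing time, with maximum $p_j^{max}\le T$ |
| $r_{jk}^\omega\in\{0,\dots,r\}$ | consumption per period |
| $R_{tk}^\omega$ | capacity |
| $0\le b_{tk}\le B_{tk}$ | unit prices of expansion up to, and beyond, a limit $U_{tk}$ |

**Decision Variables**

| | |
|---|---|
| $x_{js}$ | indicator that job $j$ starts in period $s\le T-p_j^{max}+1$ |

**Formulation**

$$\min\ \sum_{j,s}c_{js}x_{js}+\sum_{t,k}E\Big[\psi_{tk}\Big(\sum_j\ \sum_{s:\,s\le t<s+p_j^\omega}r_{jk}^\omega x_{js}-R_{tk}^\omega\Big)\Big]\tag{1}$$

$$\text{s.t.}\quad\sum_s x_{js}=1\quad(j=1,\dots,J),\qquad x_{js}\in\{0,1\},\tag{2}$$

where $\psi_{tk}(v)=b_{tk}\min\{v^+,U_{tk}\}+B_{tk}(v-U_{tk})^+$. We say that the jobs are *independent* if the vectors $(p_j,r_{j1},\dots,r_{jK})$ are independent of one another and of the capacities. The distribution of each vector and of each capacity is given explicitly.

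We work with a more general program. There are $n\ge2$ *options*, and $X$ is a nonempty family of $J$-element sets of options. The recourse cost is a sum over $m$ *blocks*. In block $i$, each option has its own probability distribution on $q\ge2$ *outcomes*. The options in $x$ draw their outcomes independently, and $Y^i(x)\in\mathbb Z_+^q$ counts how often each outcome occurs. The program is

$$\min_{x\in X}\ F(x)=\sum_{o\in x}c_o+\Phi(x),\qquad \Phi(x)=\sum_{i=1}^mE\big[Q_i(Y^i(x))\big],\tag{3}$$

with optimal value $F^*$. Each $Q_i$ is defined on the vectors in $\mathbb Z_+^q$ that sum to $J$. We make two assumptions.

**(A1)** Changing one outcome changes $Q_i$ by at most $L$.

**(A2)** Given equations $\sum_{o\in x}v_{lo}=v_l$ with nonnegative integer data, we can find an $x\in X$ that satisfies them and minimizes $\sum_{o\in x}c_o$, or report that none exists. The work is bounded by a fixed polynomial in $n$, the number of equations and $\prod_l(v_l+1)$.

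SMRCSP with independent jobs has this form. The options are the pairs $(j,s)$, the blocks are the pairs $(t,k)$, and an outcome is the amount consumed. Thus $n\le JT$, $m=TK$, $q=r+1$ and

$$Q_{tk}(y)=E\Big[\psi_{tk}\Big(\sum_{a=0}^r a\,y_a-R_{tk}\Big)\Big].$$

Assumption (A1) holds with $L=r\max_{t,k}B_{tk}$. Assumption (A2) holds by dynamic programming over the jobs, with the partial sums as the state.

Other problems are special cases as well.

- *Mixed-integer recourse.* Let the second stage be a mixed-integer program with fixed rational data, $m_2$ rows and right-hand side $h-\sum_{o\in x}A_o$. Let $h$ and the columns $A_o\in\{-r,\dots,r\}^{m_2}$ be independent, with $h$ finitely supported. If the value function $v$ is finite everywhere, then $|v(u)-v(u')|\le\alpha\|u-u'\|+\beta$ for some constants $\alpha,\beta$ (Blair and Jeroslow, 1977). This gives (A1), with one block and $q=(2r+1)^{m_2}$.
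- *Common factors.* If the jobs are independent given one of a fixed number of regimes, we use a separate set of blocks for each regime.
- *Other first stages.* Assumption (A2) also holds for job selection and for paths in acyclic networks. Solutions of different sizes are treated one size at a time.

We count arithmetic operations, comparisons and evaluations of the $Q_i$. Computing $F(x)$ by convolution takes $O(mqJ(J+1)^q)$ operations. Throughout, $C$ denotes a constant that may change from line to line and depends only on $m$, $q$ and the polynomial in (A2). Constants in exponents of the form $O(\cdot)$ depend only on that polynomial.

## 3 Exact Solution Methodology

Section 3.1 describes the algorithm, and Section 3.2 bounds its running time. Section 3.3 shows what happens when assumptions are dropped.

### 3.1 Branch-and-Bound Method

**Weights:** For every option and block, fix a most likely outcome and call it the *base outcome*. A *direction* is a triple $e=(i,a,a')$ consisting of a block and two distinct outcomes. There are $D=mq(q-1)$ directions. If option $o$ has base outcome $a$ in block $i$, its *weight* $w_o(e)$ is its probability of drawing $a'$ there. Otherwise $w_o(e)=0$. The weights of an option in one block sum to at most $1-1/q$.

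**Bounding:** A *node* is a pair $(H,Z)$ of sets of options with $H\subseteq Z$. The options in $Z$ have been decided, and those in $H$ have been accepted. The node contains the solutions

$$X(H,Z)=\{x\in X:\ x\cap Z=H\}.$$

It has *rank* $N_1$ if, for every direction $e$, the set $H$ contains $N_1$ options whose weights in direction $e$ are at least those of all options outside $Z$. Nodes of higher rank can be solved more accurately. We prove the following in Section 4.

**Proposition 1.** *Assume (A1) and (A2). There is a constant $C_1$, computable from $m$ and $q$, with the following property. Given a node of rank $N_1\le J$ and an integer $N_0\ge2$, we can either detect that the node is empty or find $\hat x\in X(H,Z)$ with*

$$F(\hat x)\le\min_{x\in X(H,Z)}F(x)+\frac{C_1L}{\max\{N_0,N_1\}^2}.$$

*For every cost vector, this takes at most $n^{O(mq^7)}\exp(C\log^{q+1}N_0)$ operations.*

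Only $N_0$ enters the quasi-polynomial factor. The accuracy gained from the rank comes at polynomial cost.

**Branching:** For each direction, fix an ordering of all options by nonincreasing weight. The root is $(\emptyset,\emptyset)$, and successive levels of the tree use the $D$ directions cyclically. When direction $e$ is used, the node $(H,Z)$ has one child for each $o\notin Z$, namely

$$\big(H\cup\{o\},\ Z\cup\{o\}\cup\{\text{options that precede }o\text{ in ordering }e\}\big).\tag{4}$$

A solution $x\in X(H,Z)$ belongs to this child exactly when $o$ is the first option of $x\setminus Z$ in ordering $e$. Hence the nodes at each depth $\ell\le J$ partition $X$. The tree does not depend on the costs, and a node at depth $\ell$ has three properties:

- $|H|=\ell$.
- The node has rank $\lfloor\ell/D\rfloor$, because each direction has been used at least that often.
- $Z$ is a union of one initial segment of each ordering, so it has at most $(n+1)^D$ possible values.

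Figure 1 states the algorithm.

| | |
|---|---|
| Input: | An instance of (3) and a number $\sigma>0$. |
| Output: | An optimal solution. |
| Step 1. | (Initialize) Set $N_0=\max\{2,\lceil2DC_1L/\sigma\rceil\}$ and $\ell=0$. Put the root on the list. |
| Step 2. | (Branch) Increase $\ell$ by one. Replace every node on the list by its children (4). |
| Step 3. | (Bound) Apply Proposition 1 to each node with $N_1=\lfloor\ell/D\rfloor$. Delete the empty nodes. Let $\bar F$ be the least value $F(\hat x)$ among the others. |
| Step 4. | (Prune) Delete every node with $F(\hat x)>\bar F+\sigma/\ell$. |
| Step 5. | (Stop) If $\ell<J$, go to Step 2. Otherwise output a solution $\hat x$ of value $\bar F$. |

Figure 1: Branch-and-bound with accuracy matched to depth.

### 3.2 Theoretical Properties

Let

$$c_o=\bar c_o+\sigma\xi_o,\tag{5}$$

where $\bar c$ is arbitrary and the $\xi_o$ are independent standard Gaussian variables. All other data are arbitrary. There may be very many $\varepsilon$-optimal solutions. The next lemma shows that they occupy few nodes at depth $\ell$ when $\varepsilon$ is of order $\sigma/\ell$.

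**Lemma 1.** *Under (5), for $1\le\ell\le J$ and $\varepsilon>0$, the expected number of nodes at depth $\ell$ that contain a solution with $F(x)\le F^*+\varepsilon$ is at most*

$$2n(n+1)^D\exp\big(\ell^2\varepsilon^2/(2\sigma^2)\big).$$

*Proof.* Fix $Z$. Let $\mathcal H$ consist of the $\ell$-element sets $H\subseteq Z$ with $X(H,Z)\neq\emptyset$. For $H\in\mathcal H$, let $v_H(c)$ be the minimum of $F$ on $X(H,Z)$ under the costs $c$, and put

$$\mathcal B_H=\{c:\ v_H(c)\le v_{H'}(c)\text{ for all }H'\in\mathcal H\}.$$

The difference $v_H-v_{H'}$ equals $\sum_{o\in H}c_o-\sum_{o\in H'}c_o$ plus a function of the costs outside $Z$. Distinct sets $\mathcal B_H$ therefore meet in a null set.

Suppose that $(H,Z)$ contains an $\varepsilon$-optimal solution. Then $v_H\le v_{H'}+\varepsilon$ for all $H'\in\mathcal H$. Lower the cost of every option in $H$ by $\varepsilon$. This lowers $v_H$ by $\ell\varepsilon$, and it lowers every other $v_{H'}$ by $|H\cap H'|\varepsilon\le(\ell-1)\varepsilon$. Hence $c-\varepsilon\mathbf 1_H\in\mathcal B_H$.

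Put $\lambda=\ell\varepsilon/\sigma$. A change of variables in the Gaussian density gives

$$P(c-\varepsilon\mathbf 1_H\in\mathcal B_H)=E\Big[\mathbf 1\{c\in\mathcal B_H\}\exp\Big(-\frac\varepsilon\sigma\sum_{o\in H}\xi_o-\frac{\ell\varepsilon^2}{2\sigma^2}\Big)\Big]\le E\Big[\mathbf 1\{c\in\mathcal B_H\}\,e^{\lambda\max_o|\xi_o|}\Big].$$

The sum over $H\in\mathcal H$ is at most $E[e^{\lambda\max_o|\xi_o|}]\le2ne^{\lambda^2/2}$. Distinct nonempty nodes at one depth are distinct pairs $(H,Z)$, so summing over the at most $(n+1)^D$ sets $Z$ completes the proof. □

**Theorem 1.** *Assume (A1) and (A2). Then (i) the algorithm in Figure 1 returns an optimal solution of (3) for every cost vector, and (ii) under (5), its expected number of operations is at most*

$$n^{O(mq^7)}\exp\big(C\log^{q+1}(2+L/\sigma)\big).$$

*Proof.* (i) At depth $\ell$, put $N=\max\{N_0,\lfloor\ell/D\rfloor\}$. Then $\ell<D(N+1)\le2DN$. The error in Step 3 is therefore at most

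$$\frac{C_1L}{N^2}\le\frac{2DC_1L}{\ell N_0}\le\frac\sigma\ell.$$

Fix an optimal solution $x^*$. If the node containing $x^*$ is on the list, its solution satisfies $F(\hat x)\le F^*+\sigma/\ell\le\bar F+\sigma/\ell$, so it survives Step 4. By induction it reaches depth $J$, where it contains only $x^*$. The output thus has value $F^*$.

(ii) The same argument gives $\bar F\le F^*+\sigma/\ell$. Every node that survives Step 4 therefore contains a solution of value at most $F^*+2\sigma/\ell$. By Lemma 1, the expected number of survivors at each depth is at most $2e^2n(n+1)^D$. There are $J\le n$ levels, each node has at most $n$ children, and the work per child has the deterministic bound of Proposition 1. □

**Corollary 1.** *SMRCSP with independent jobs, consumptions in $\{0,\dots,r\}$ and start costs perturbed as in (5) can be solved exactly in an expected number of operations at most*

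$$(JT)^{O(TKr^7)}\exp\big(C\log^{r+2}(2+L/\sigma)\big),$$

*where $L=r\max_{t,k}B_{tk}$ and $C$ depends only on $T$, $K$ and $r$.*

For fixed $T$, $K$ and $r$, this is polynomial in $J$ whenever $\sigma/L\ge\exp(-(\log J)^{1/(r+2)})$. In particular, the noise may shrink like any fixed power of $1/\log J$.

Real-valued costs are not essential. Suppose that each cost is rounded, with error at most $\sigma/J^2$, before the algorithm sees it. The output is then optimal for the rounded costs. Every survivor contains a solution that is $4\sigma/\ell$-optimal for the unrounded costs, so the proof goes through with $e^8$ in place of $e^2$.

### 3.3 Further Analysis

We now show that three of the assumptions in Corollary 1 are needed. Part (i) below uses a product construction similar to that of Eppstein and Lueker (2002).

**Proposition 2.** *Consider SMRCSP with $T=2$, $r=1$, deterministic capacities and $b_{tk}=B_{tk}=1$.*

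*(i) Without perturbation, the problem is NP-hard, even for independent jobs and $K=1$.*

*(ii) Fix $\sigma>0$. Unless NP = RP, no exact algorithm runs in expected polynomial time under (5) when $K$ is part of the input, even with one scenario. The same holds for $K=1$ if the jobs may be dependent, with their joint distribution given as a list of scenarios.*

*Proof.* (i) It is NP-complete to decide whether positive integers $a_1,\dots,a_J$ can be split into two sets with equal products (Ng et al., 2010). Take jobs of length one, zero start costs and unit capacities. Job $j$ consumes nothing with probability $1/a_j$, and one unit otherwise. For integers $y\ge0$ we have $(y-1)^+=y-1+\mathbf 1\{y=0\}$. Starting the set $I$ in period 1 therefore costs a constant plus

$$\prod_{j\in I}a_j^{-1}+\prod_{j\notin I}a_j^{-1}.$$

This sum is at least $2\prod_ja_j^{-1/2}$, with equality exactly when the two products agree.

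(ii) We reduce from one-in-three satisfiability without negations (Garey and Johnson, 1979). Let there be $\nu$ variables, and let $\mu$ be the total number of variables and clauses. Each variable $v$ receives $2\eta$ jobs of length one, of which $\eta+y_v$ start in period 1.

Each variable and each clause defines a *test*, in which only the jobs of the variables involved consume, one unit each. The capacities in the two periods are $(\eta+1,\eta)$ for a variable and $(3\eta+1,3\eta-1)$ for a clause. The overload is then $(y_v-1)^++(-y_v)^+$ for a variable and $|\sum_v y_v-1|$ for a clause, where the sum runs over its three variables. The total overload $\Delta$ is an integer that vanishes exactly when $y$ is a satisfying assignment. Moreover, $\sum_v|y_v|\le\nu+\Delta$.

For the first claim, make each test a resource class. The recourse cost is $\Delta$.

For the second, make the tests equally likely scenarios and use the capacities $(3\eta+1,3\eta-1)$ throughout. Add $2\eta$ filler jobs. In a clause scenario they last two periods and consume nothing, so they must start in period 1. In a variable scenario they consume one unit each, and all but one last two periods, while the remaining one lasts one period. This leaves the capacities $(\eta+1,\eta)$, and the recourse cost is $\Delta/\mu$.

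Set $\bar c=0$ and $\delta=1/(\mu(2\nu+2))$, and consider the differences $c_{j1}-c_{j2}$ for the jobs of each variable. By Hoeffding's inequality, some $\eta$ polynomial in $\mu$ ensures the following with probability at least $3/4$, also after rounding: for every variable, more than $\eta$ differences are below $\delta$ and more than $\eta$ are above $-\delta$.

On this event, measure the least start cost of the jobs of $v$ relative to its value at $y_v=0$. Its increments are the sorted differences. It is therefore at most $\delta$ at $y_v=1$, and at least $-\delta|y_v|$ everywhere. A satisfying assignment thus gives a schedule of relative cost at most $\nu\delta$, whereas a schedule with $\Delta\ge1$ has relative cost at least

$$\Delta/\mu-\delta(\nu+\Delta)\ge(\nu+1)\delta.$$

Hence, if the formula is satisfiable, every optimal schedule reveals a satisfying assignment. Running the supposed algorithm for four times its expected time bound finds one with probability at least $1/2$. □

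## 4 Moment-Based Approximate Solution Methodology

It remains to prove Proposition 1. Section 4.1 shows when two sets of options have nearly the same expected recourse cost. Section 4.2 turns this into a dynamic program.

### 4.1 Moment Matching

We need to round and exchange options, so we work with *lists*. A member of a list has a base outcome in each block and weights that sum to at most $\kappa=1-1/q$ in each block. The remaining probability goes to the base outcome. Members draw independently, so $\Phi$ is defined for every list of length $J$. We write $+$ for concatenation.

For a block $i$ and an outcome $a$, take any monomial of degree at most $d$ in the $q-1$ weights $w_o(i,a,\cdot)$, including the constant $1$. Sum it over the members whose base outcome in block $i$ is $a$. The collection of all these sums is the *profile of degree $d$* of the list. It has at most $mq(d+1)^{q-1}$ entries, and at most $mq^7$ when $d=6$.

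Part (ii) of the next lemma is a known type of estimate (Roos, 2002; Daskalakis and Papadimitriou, 2015), included for completeness. Part (i) is what the exact method needs: the degree is fixed, and the error does not grow with $J$, although the range of $Q_i$ may.

**Lemma 2.** *Assume (A1), and let $S_0+S$ and $S_0+S'$ be lists of length $J$.*

*(i) Suppose that $S$ and $S'$ have the same profile of degree 6. Let $V_e$ be the total weight of $S_0+S$ in direction $e$. If $w_o(e)\le V_e/N$ for all $e$ and all members $o$ of $S+S'$, then*

$$|\Phi(S_0+S)-\Phi(S_0+S')|\le CL/N^2.$$

*(ii) If $S$ and $S'$ have the same profile of degree $d\ge1$, then*

$$|\Phi(S_0+S)-\Phi(S_0+S')|\le CL\,|S|\,(1+1/q)^{-d/2}.$$

*Proof.* It suffices to treat one block, whose index we drop. We begin with two facts about any lists $A$ and $A'$ with the same profile of degree 1.

Let $V_e$ be their common total weights. Discard the directions with $V_e=0$, and number the others $1,\dots,D_0$ so that $V_1\ge\dots\ge V_{D_0}$. For $e=(a,a')$, let $W_e$ count the members with base outcome $a$ that draw $a'$. Both lists have the same number of members with each base outcome. Their outcome counts are therefore the same function of $W$.

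Let $\rho$ and $\rho'$ be the laws of $W$ for $A$ and $A'$. Let $\Pi$ be the law of independent Poisson variables with means $V_e$. For $z\in\mathbb C^{D_0}$, define

$$u_o(z)=\sum_ew_o(e)z_e,\qquad f(z)=\prod_{o\in A}(1+u_o(z))\exp(-u_o(z)),\qquad\Theta(z)=\sum_eV_e|z_e|^2.$$

Define $f'$ likewise from $A'$, and put $h=f-f'=\sum_\alpha h_\alpha z^\alpha$. By independence,

$$f(z)=\sum_y\rho(y)\prod_e(1+z_e)^{y_e}\exp(-V_ez_e).$$

As a function of $y$, the coefficient of $z^\alpha$ in the last product is a product of Charlier polynomials. These products form an orthogonal basis of $L^2(\Pi)$, with squared norms $V^\alpha/\alpha!$. Thus $h_\alpha$ is the inner product of $(\rho-\rho')/\Pi$ with the corresponding basis function. Parseval's identity gives the first fact:

$$\sum_y\frac{(\rho(y)-\rho'(y))^2}{\Pi(y)}=\sum_\alpha|h_\alpha|^2\frac{\alpha!}{V^\alpha}=E|h(\zeta)|^2.\tag{6}$$

Here the $\zeta_e$ are independent and rotation invariant, and each $V_e|\zeta_e|^2$ is standard exponential. The identity also holds for the marginal laws of $W_1,\dots,W_e$, with $\zeta$ replaced by $\zeta^{(e)}=(\zeta_1,\dots,\zeta_e,0,\dots,0)$.

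Next, $|1+u|^2\le\exp(2\operatorname{Re}u+|u|^2)$ for every complex $u$. By Cauchy–Schwarz, $|u_o(z)|^2\le\kappa\sum_ew_o(e)|z_e|^2$. Together these give the second fact:

$$|f(z)|,\ |f'(z)|\le\exp(\kappa\Theta(z)/2).\tag{7}$$

(i) Take $A=S_0+S$ and $A'=S_0+S'$. We claim that, for all $z$,

$$|h(z)|\le2^8\exp(\kappa\Theta(z)/2)\sum_{o\in S+S'}|u_o(z)|^7.\tag{8}$$

If some $|u_o|$ in the sum exceeds $1/2$, this follows from (7). Otherwise expand

$$\log(1+u_o)-u_o=\sum_{l\ge2}(-1)^{l+1}u_o^l/l.$$

The terms with $l\le6$ have the same sum over $S$ as over $S'$, since the profiles agree. The remaining terms total at most $|u_o|^7$ in modulus. Thus $f=f_0\exp(\gamma)$ and $f'=f_0\exp(\gamma')$, where $f_0$ is the factor from $S_0$ and $|\gamma-\gamma'|\le\sum_{o\in S+S'}|u_o|^7$. Since $|f-f'|\le\max\{|f|,|f'|\}\,|\gamma-\gamma'|$, (8) again follows from (7).

Now $|u_o|^7\le q^6\sum_lw_o(l)^7|z_l|^7$, where $l$ runs over the directions. Since weights are at most one, the hypothesis gives

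$$\sum_{o\in S+S'}w_o(l)^7\le\sum_{o\in S+S'}w_o(l)^3\le2V_l^3/N^2.$$

Therefore

$$|h(z)|\le\frac C{N^2}\exp(\kappa\Theta(z)/2)\sum_lV_l^{-1/2}\big(V_l|z_l|^2\big)^{7/2}.$$

At $z=\zeta^{(e)}$, only the terms with $l\le e$ remain, and these have $V_l\ge V_e$. Because $\kappa<1$, the expectation of $\exp(\kappa\Theta(\zeta))(V_l|\zeta_l|^2)^7$ is bounded by a constant. Hence

$$\big(E|h(\zeta^{(e)})|^2\big)^{1/2}\le CN^{-2}V_e^{-1/2}.\tag{9}$$

Write the recourse cost as $g(W)$. Its domain consists of the vectors in $\mathbb Z_+^{D_0}$ in which the total count for each base outcome is at most the number of members with that base outcome. Any two such vectors are joined by unit steps through their coordinatewise minimum. By (A1), $g$ is therefore $L$-Lipschitz for the $\ell_1$ norm. Extend it to $\mathbb Z_+^{D_0}$ with the same constant, by taking $\min_{y'}\{g(y')+L\|y-y'\|_1\}$ over the original domain. Put

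$$g_e=E_\Pi[g\mid y_1,\dots,y_e]-E_\Pi[g\mid y_1,\dots,y_{e-1}].$$

Then $g-E_\Pi g=\sum_eg_e$. The function $g_e$ depends only on $y_1,\dots,y_e$. Given the earlier coordinates, it is a centered $L$-Lipschitz function of a variable with variance $V_e$, so $E_\Pi g_e^2\le L^2V_e$. Cauchy–Schwarz, the marginal form of (6), and (9) yield

$$|E_\rho g_e-E_{\rho'}g_e|\le L\sqrt{V_e}\cdot CN^{-2}V_e^{-1/2}=CL/N^2.$$

Summing over $e$ proves (i).

(ii) Take $A=S$ and $A'=S'$. The logarithmic expansion near $z=0$ shows that $h_\alpha=0$ for $|\alpha|\le d$. Put $\lambda^2=1+1/q$, so that $\kappa\lambda^2=1-q^{-2}$. By (6) and (7),

$$\Big(\sum_y|\rho(y)-\rho'(y)|\Big)^2\le\sum_{|\alpha|>d}|h_\alpha|^2\frac{\alpha!}{V^\alpha}\le\lambda^{-2d}E|h(\lambda\zeta)|^2\le4\lambda^{-2d}q^{2D_0}.$$

After averaging over the outcomes of $S_0$, the recourse cost is the same function of $W$ for both lists. By (A1), its values differ by at most $L|S|$. This proves (ii). □

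### 4.2 Bounding Procedure

The procedure summarizes each solution by a signature and finds the cheapest solution with each signature. Most options are recorded by a profile of low degree and high precision. The few options that violate the hypothesis of Lemma 2(i) are recorded by a profile of high degree and low precision.

*Proof of Proposition 1.* Put $N=\max\{N_0,N_1\}$, $M=JN^2$, $M_0=N_0^3$ and $d=\lceil6\ln N_0/\ln(1+1/q)\rceil$.

**Rounding:** Round all weights down to multiples of $1/M$ to obtain the *fine* weights. Round these down to multiples of $1/M_0$ to obtain the *coarse* weights. Base outcomes stay the same. Rounding one option to multiples of $1/M$ moves probability at most $q/M$ in each block, so by (A1) it changes $\Phi$ by at most $mqL/M$. Passing to fine weights therefore changes $\Phi(x)$ by at most $mqL/N^2$.

**Signatures:** For $x\in X(H,Z)$, let $V_e$ be its total fine weight in direction $e$. Given $V$, call an option outside $Z$ *large* if its fine weight exceeds $V_e/N$ for some $e$, and *small* otherwise. Write $x=H+G+S$, with $G$ large and $S$ small.

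If $N=N_0$, then $|G|\le DN_0$, because fewer than $N$ options of $x$ can exceed $V_e/N$ in one direction. If $N>N_0$, then $G$ is empty. Indeed, rounding preserves the order of the weights, so the rank condition makes $V_e$ at least $N_1=N$ times the fine weight of any option outside $Z$.

The *signature* of $x$ consists of $V$, the fine profile of degree 6 of $S$, and the coarse profile of degree $d$ of $G$.

**Accuracy:** Let $x'=H+G'+S'$ have the same signature as $x$, and use fine weights for both. By Lemma 2(i) with $S_0=H+G$, replacing $S$ by $S'$ changes $\Phi$ by at most $CL/N^2$.

If $G$ is empty, so is $G'$. Otherwise $N=N_0$, and we next replace $G$ by $G'$. Passing to coarse weights in these two lists costs at most $2DN_0\cdot mqL/M_0$. By Lemma 2(ii) with $S_0=H+S'$, the exchange then costs at most $CL\cdot DN_0\cdot N_0^{-3}$. Both terms are at most $CL/N^2$. Returning to the original weights, we obtain a computable constant $C_1$ such that

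$$|\Phi(x)-\Phi(x')|\le C_1L/N^2.\tag{10}$$

**Search:** The entries of $V$ are multiples of $1/M$ in $[0,J]$. Those of the fine profile are multiples of $M^{-6}$ in $[0,J]$, and those of the coarse profile are multiples of $M_0^{-d}$ in $[0,DN_0]$. Since $J\le n$ and $N\le JN_0$, the number of candidate signatures is at most

$$(JM+1)^D\,(JM^6+1)^{mq^7}\,(DN_0M_0^d+1)^{mq(d+1)^{q-1}}\le n^{O(mq^7)}\exp(C\log^{q+1}N_0).\tag{11}$$

Fix a candidate. Its vector $V$ determines which options are large. Having this signature is then a system of linear equations in $x$, with nonnegative integer data after scaling. The condition $x\cap Z=H$ adds the equations $|x\cap H|=|H|$ and $|x\cap(Z\setminus H)|=0$. The product in (A2) is at most $J+1$ times the left side of (11). Thus (A2) finds a solution of least first stage cost with this signature, if there is one.

Do this for every candidate, evaluate $F$ at each solution found, and return the best. If none is found, the node is empty. Otherwise, let $x$ minimize $F$ on the node. The solution found for the signature of $x$ has no greater first stage cost, so by (10) its value is at most $F(x)+C_1L/N^2$. The operation count follows from (11) and (A2). □

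Applying Proposition 1 at the root, with $N_0=\max\{2,\lceil\sqrt{C_1L/\varepsilon}\,\rceil\}$, gives a guarantee that needs no perturbation.

**Theorem 2.** *Assume (A1) and (A2). For every cost vector and every $\varepsilon>0$, a solution of (3) with $F(x)\le F^*+\varepsilon$ can be found in at most $n^{O(mq^7)}\exp(C\log^{q+1}(2+L/\varepsilon))$ operations.*

The error here is absolute, although the objective may grow linearly with the number of jobs.

## 5 Conclusions

For independent jobs, a fixed horizon, a fixed number of resource classes and bounded integer consumption, perturbed instances of SMRCSP can be solved exactly without listing or sampling scenarios. The expected running time is polynomial in the number of jobs for each fixed ratio of penalty to noise. The same holds for every program (3) with fixed $m$ and $q$ that satisfies (A1) and (A2). We close with the main lessons and limitations.

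- The number of scenarios is not what makes these problems hard. Exponentially many scenarios are tractable when they arise from independent jobs, while a polynomial list of arbitrary scenarios can be intractable under the same perturbation.
- The most variable choices should be decided first. Doing so improves the moment bounds at the rate $1/\ell^2$, while pruning needs only $1/\ell$.
- The dependence on $L/\sigma$ is quasi-polynomial. The result is therefore weaker than smoothed polynomial time in the strict sense of Spielman and Teng (2004).
- The exponent of $J$ is linear in $TK$ but large, so the algorithm is not practical as stated. Consumptions with an unbounded number of possible values are not covered.
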